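# A Short Proof of the Dynamic Regret Bounds of Multi-OCG+

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Xue, and Zhang (2021) bounded the dynamic regret of a projection-free algorithm, Multi-OCG+, for non-smooth losses whose variation $V_T$ is unknown. Their rates are $O(\max\{T^{2/3}V_T^{1/3},\sqrt T\})$ for convex losses, up to an additive $O(\sqrt T\log\log T)$, and $O(\max\{\sqrt{TV_T\log T},\log T\})$ for strongly convex losses. We give a short, self-contained proof of both results, for the same algorithm and parameters and with constants that are no larger. Algorithms of this type are usually analyzed by comparison with an ideal learner that minimizes each surrogate loss exactly. We dispense with that learner: one application of the parallelogram identity bounds the regret of the actual decisions, for both classes of losses at once. We also show that a simpler rule for combining the experts removes the analysis of exponential weights, and with it the $\sqrt T\log\log T$ term.

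## Introduction

In online convex optimization, a learner picks a point $\mathbf x_t$ from a convex set $\mathcal K$ in each of $T$ rounds. It then sees a convex function $f_t$ and pays $f_t(\mathbf x_t)$. When the environment drifts, performance and drift are measured by the dynamic regret and the functional variation,

$$R_D=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big),\qquad V_T=\sum_{t=2}^T\max_{\mathbf x\in\mathcal K}|f_t(\mathbf x)-f_{t-1}(\mathbf x)|,$$

where $\mathbf x_t^*$ minimizes $f_t$ over $\mathcal K$. A projection-free learner reaches $\mathcal K$ through linear optimization instead of projection.

Wan, Xue, and Zhang (2021), hereafter WXZ, designed such a learner in two layers. Each expert, called OCG+, restarts periodically and approximately minimizes a quadratic surrogate by conditional gradient steps. Multi-OCG+ averages $O(\log T)$ experts with exponential weights. Their main result, Theorems 3 and 4 of their paper, bounds its dynamic regret without smoothness and without knowledge of $V_T$.

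The difficulty lies in the experts, whose surrogates are minimized only approximately. The customary treatment introduces the exact minimizers, or *leaders*, and then has four steps:

1. Apply the be-the-leader lemma.
2. Bound the distance between consecutive leaders.
3. Convert the optimization error into a distance between each decision and its leader.
4. Transfer the regret of the leaders to the decisions.

These steps are carried out separately for the convex and the strongly convex surrogate.

We replace all four steps, for both surrogates, by one observation: *the surrogate at the midpoint of the decision and any other feasible point is at least its minimum value*. By the parallelogram identity, the minimum value can then fall only slightly in one round, and its total fall bounds the regret. This is display (9) below. It involves no leaders, no optimality conditions and no Lipschitz constant for the surrogate.

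The other ingredients are the conditional gradient rate, the cost of drift between restarts, and the regret of exponential weights. These are classical, and we prove each in a few lines, so no lemma is imported from WXZ or from the online learning literature. Finally, if the learner may simply replay the best point of the previous round, the last ingredient reduces to two inequalities.

## Related Work

We describe the closest analyses and the origin of the ideas that we reuse.

### Static Regret

Online conditional gradient is due to Hazan and Kale (2012), and the strongly convex surrogate to Garber and Hazan (2016). Both papers compare with exact leaders, as do Hazan (2016) and the short treatment of inexact follow-the-regularized-leader (FTRL) by Schlisselberg et al. (2025, Appendix H). WXZ defer the proofs of their static regret lemmas to a supplement that we have not seen. Our description of the customary route therefore rests on these other analyses.

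Weibel et al. (2026a, 2026b) gave potential-based proofs for online Frank–Wolfe with one or several steps per round. Their potential contains the distance to the exact leader, and they treat convex losses with prescribed step sizes. Aggarwal (2026) gave a short analysis of gradient descent with approximate projections, also for convex losses. These results concern other updates than OCG+. They also cover small budgets of linear optimization steps, which our argument does not.

Telescoping the minimum values of a lower model is an old idea. It underlies estimate sequences (Nesterov 2004) and the strong FTRL lemma (McMahan 2017; Orabona 2019, Lemma 7.1), which merges steps 1 and 2 above. What we add is the midpoint estimate, which applies directly at an inexact decision and so removes steps 3 and 4 as well. Our proof of the conditional gradient rate is the standard one (Frank and Wolfe 1956; Jaggi 2013).

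### Dynamic Regret

Restarting, and the passage from static to dynamic regret on a block, come from Besbes, Gur, and Zeevi (2015); see also Zhang et al. (2018). We keep this step and the geometric grid of WXZ. Our treatment of exponential weights follows Cesa-Bianchi and Lugosi (2006) and uses the chord argument of Hoeffding (1963). The exp-concavity of Lipschitz strongly convex functions is also known (Hazan, Agarwal, and Kale 2007; Zhang et al. 2018). We verify it by a second midpoint calculation.

Playing an exact minimizer of the previous loss gives $O(1+V_T)$ dynamic regret (Jadbabaie et al. 2015; Zhao and Zhang 2021; Campolongo and Orabona 2021). This does not yield the result of WXZ, because it solves a non-smooth problem in every round, whereas Multi-OCG+ queries each loss at only $O(\log T)$ points. Our Theorem 5 applies this greedy idea to those points alone. Wan, Zhang, and Song (2023) bound the dynamic regret of online Frank–Wolfe without a meta-algorithm, but they require smooth losses.

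## Main Results

We fix the setting, recall the two algorithms of WXZ and state the guarantees. Each of Theorems 1–4 implies the theorem of WXZ with the same number.

### Preliminaries

The set $\mathcal K$ is compact and convex, $\|\cdot\|$ is the Euclidean norm, and $T\ge2$. The assumptions are those of WXZ.

**Assumption 1** *Any two points of $\mathcal K$ are at distance at most $D$.*

**Assumption 2** *Every $f_t$ is $G$-Lipschitz on $\mathcal K$.*

We write $\lambda\ge0$ for the modulus of strong convexity, with $\lambda=0$ in the convex case. Thus, for all $\mathbf x,\mathbf y\in\mathcal K$,

$$f_t(\mathbf y)\ge f_t(\mathbf x)+\nabla f_t(\mathbf x)^\top(\mathbf y-\mathbf x)+\frac\lambda2\|\mathbf y-\mathbf x\|^2.\tag{1}$$

As usual for non-smooth Lipschitz losses, $\nabla f_t(\mathbf x)$ denotes a subgradient of norm at most $G$. We use this convention only through

$$\nabla f_t(\mathbf x)^\top(\mathbf y-\mathbf x)\ge-G\|\mathbf y-\mathbf x\|,\tag{2}$$

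which for differentiable losses follows directly from Assumption 2.

> **Algorithm 1: CG$(\mathcal K,K,F,\mathbf z_0)$**
>
> For $k=0,\dots,K-1$:
> 1. Take $\mathbf v_k\in\operatorname{argmin}_{\mathbf v\in\mathcal K}\nabla F(\mathbf z_k)^\top\mathbf v$.
> 2. Let $\mathbf z_{k+1}$ minimize $F$ on the segment from $\mathbf z_k$ to $\mathbf v_k$.
>
> Return $\mathbf z_K$.

### OCG+ with a Given Restart Period

> **Algorithm 2: OCG+ with period $\gamma\in\{1,\dots,T\}$**
>
> Let $\eta_\gamma=D/(G\sqrt\gamma)$. Cut the rounds into consecutive blocks of length $\gamma$, the last possibly shorter. In a block starting at round $s$, choose any $\mathbf x_s^\gamma\in\mathcal K$. Within the block, set $\mathbf x_{t+1}^\gamma=\mathrm{CG}(\mathcal K,K_\gamma,F_{t+1}^\gamma,\mathbf x_t^\gamma)$, where
>
> $$F_{t+1}^\gamma(\mathbf x)=\begin{cases}\eta_\gamma\sum_{i=s}^t\nabla f_i(\mathbf x_i^\gamma)^\top\mathbf x+\|\mathbf x-\mathbf x_s^\gamma\|^2,&\lambda=0,\\[4pt]\sum_{i=s}^t\big(\nabla f_i(\mathbf x_i^\gamma)^\top\mathbf x+\frac\lambda2\|\mathbf x-\mathbf x_i^\gamma\|^2\big)+\frac\lambda2\|\mathbf x-\mathbf x_s^\gamma\|^2,&\lambda>0.\end{cases}$$

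Let $R_D^\gamma$ denote the dynamic regret of $\mathbf x_1^\gamma,\dots,\mathbf x_T^\gamma$. Assumptions 1 and 2 are in force in every statement below.

**Theorem 1** *If $\lambda=0$ and $K_\gamma=\gamma$, then*

$$R_D^\gamma\le\frac{13\,GDT}{2\sqrt\gamma}+2\gamma V_T.$$

**Theorem 2** *If $\lambda>0$ and $K_\gamma=\gamma^2$, then*

$$R_D^\gamma\le\frac T\gamma\Big(5\lambda D^2+\frac{3G^2}\lambda\ln(\gamma+1)\Big)+2\gamma V_T.$$

### Multi-OCG+ with Unknown Variation

Let $N=\lfloor\log_2T\rfloor$ and $\mathcal H=\{2^0,2^1,\dots,2^N\}$.

> **Algorithm 3: Multi-OCG+**
>
> Run Algorithm 2 for every $\gamma\in\mathcal H$. Give the $j$-th expert the initial weight $\frac{1+1/|\mathcal H|}{j(j+1)}$, for $j=1,\dots,|\mathcal H|$. In round $t$, play $\mathbf x_t=\sum_{\gamma}w_t^\gamma\mathbf x_t^\gamma$ and set
>
> $$w_{t+1}^\gamma=\frac{w_t^\gamma e^{-\tau f_t(\mathbf x_t^\gamma)}}{\sum_{\gamma'}w_t^{\gamma'}e^{-\tau f_t(\mathbf x_t^{\gamma'})}}.$$

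WXZ list $N$ experts in their pseudocode and $N+1$ in their theorems. Our proof covers both readings. It uses only the experts with $\gamma\ge2$, and only that their initial weights are at least $1/|\mathcal H|^2\ge1/(2N)^2$.

**Theorem 3** *Let $\lambda=0$, $K_\gamma=\gamma$ and $\tau=\sqrt{8/(TG^2D^2)}$. With $Q=\max\{\sqrt T,\,T^{2/3}V_T^{1/3}\}$, Algorithm 3 satisfies*

$$R_D\le(8\sqrt2\,GD+2)\,Q+GD\sqrt{T/2}\,\ln N.$$

**Theorem 4** *Let $\lambda>0$, $K_\gamma=\gamma^2$ and $\tau=\lambda/G^2$. With $L=\ln(T+1)$ and $S=\max\{L,\sqrt{TV_TL}\}$, Algorithm 3 satisfies*

$$R_D\le\Big(\frac{10\lambda D^2}{L}+\frac{8G^2}\lambda+2\Big)S.$$

**Remark** These statements contain those of WXZ, constants included. Their convex bound is

$$\max\{c_3\sqrt T,\,c_4T^{2/3}V_T^{1/3}\}+GD\sqrt{T/8}\,(1+2\ln N),$$

with $c_3=8\sqrt2GD+2$ and $c_4=16GD+2$. It follows from Theorem 3 because $c_3\le c_4$. Their strongly convex bound is

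$$\max\big\{4c_1+(4c_2+2)L,\ (8c_1+8c_2+2)\sqrt{TV_TL}\big\}+\frac{2G^2}\lambda\ln N,$$

with $c_1=\lambda D^2/2+2(G+\lambda D)D$ and $c_2=2(G+\lambda D)^2/\lambda$. It follows from Theorem 4 because $10\lambda D^2\le4c_1$, $8G^2/\lambda\le4c_2$ and $L\ge1$.

The next result is not needed for Theorems 1–4. It shows that the weights can be dropped, with no extra queries to the losses or to $\mathcal K$.

**Theorem 5** *Run the same experts, choose any $\mathbf x_1\in\mathcal K$, and let $\mathbf x_{t+1}$ be a point of $\{\mathbf x_t^\gamma:\gamma\in\mathcal H\}$ at which $f_t$ is smallest. Then $R_D\le(11GD+3)Q$ if $\lambda=0$, and $R_D\le(10\lambda D^2+6G^2/\lambda+GD+3)S$ if $\lambda>0$.*

## Theoretical Analysis

We derive the theorems from two lemmas, one for each layer of the algorithm, and then prove both lemmas.

### Proof of Theorem 1

Put $a_1=2/\eta_\gamma$ if $\lambda=0$, and $a_1=\lambda$ if $\lambda>0$. In both cases let $a_t=a_1+(t-1)\lambda$. The following lemma serves both classes of losses.

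**Lemma 1** *Consider a block of Algorithm 2 with $n\le\gamma$ rounds, and let $V$ be the functional variation inside it. The dynamic regret on this block is at most*

$$\frac{a_1D^2}2+\sum_{t=1}^n\Big(\frac{G^2}{a_t}+\frac{2a_tD^2}{K_\gamma}\Big)+2\gamma V.\tag{3}$$

For $\lambda=0$ we have $a_t=2G\sqrt\gamma/D$. The first term of (3) is then $GD\sqrt\gamma$, and each summand is $9GD/(2\sqrt\gamma)$. There are $\lceil T/\gamma\rceil\le2T/\gamma$ blocks, their lengths add up to $T$, and their variations add up to at most $V_T$. Hence

$$R_D^\gamma\le\frac{2GDT}{\sqrt\gamma}+\frac{9GDT}{2\sqrt\gamma}+2\gamma V_T.\qquad\blacksquare$$

### Proof of Theorem 2

Now $a_t=\lambda t$ and $K_\gamma=\gamma^2$, so $\sum_{t\le n}2a_tD^2/K_\gamma\le2\lambda D^2$. Since $1/t\le\log_2(1+1/t)$, we also have $\sum_{t\le n}1/t\le\frac32\ln(\gamma+1)$. Thus (3) is at most

$$\frac52\lambda D^2+\frac{3G^2}{2\lambda}\ln(\gamma+1)+2\gamma V.$$

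Summing over at most $2T/\gamma$ blocks gives the claim. $\blacksquare$

### Proof of Theorem 3

The second lemma bounds the cost of combining the experts.

**Lemma 2** *For every $\gamma\in\mathcal H$, Algorithm 3 satisfies*

$$R_D-R_D^\gamma\le\frac{2\ln(2N)}\tau+\frac{\tau TG^2D^2}2.$$

*If $\lambda>0$ and $\tau=\lambda/G^2$, the last term can be omitted.*

Let $\gamma_*=T^2/Q^2$. The definition of $Q$ gives $\gamma_*\le T$ and $\gamma_*V_T\le Q$. If $\gamma_*<2$, the trivial bound $R_D\le GDT\le\sqrt2\,GDQ$ suffices. Otherwise $\mathcal H$ contains some $\gamma\ge2$ with $\gamma_*/2<\gamma\le\gamma_*$, and Theorem 1 gives

$$R_D^\gamma\le\Big(\frac{13}2\sqrt2\,GD+2\Big)Q.\tag{4}$$

By Lemma 2,

$$R_D-R_D^\gamma\le GD\sqrt{T/2}\,(\ln N+\ln2+2)\le GD\sqrt{T/2}\,\ln N+\frac32\sqrt2\,GDQ.$$

Adding (4) finishes the proof. $\blacksquare$

### Proof of Theorem 4

Let $\gamma_*=TL/S$, so that $\gamma_*\le T$ and $\gamma_*V_T\le S$. If $\gamma_*<2$, then

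$$R_D\le GDT\le2GD\,S/L\le(\lambda D^2+G^2/\lambda)\,S/L,$$

which suffices because $L\ge1$. Otherwise choose $\gamma$ as before. Then $T/\gamma\le2S/L$, and Theorem 2 gives

$$R_D^\gamma\le\Big(\frac{10\lambda D^2}L+\frac{6G^2}\lambda+2\Big)S.\tag{5}$$

Since $2N\le2^N\le T$, Lemma 2 gives $R_D-R_D^\gamma\le2G^2S/\lambda$. Adding (5) finishes the proof. $\blacksquare$

### Proof of Theorem 5

For every $\gamma\in\mathcal H$ and $t<T$, we have

$$f_{t+1}(\mathbf x_{t+1})\le f_t(\mathbf x_t^\gamma)+\max_{\mathcal K}|f_{t+1}-f_t|,\qquad f_1(\mathbf x_1)\le f_T(\mathbf x_T^\gamma)+GD+V_T.$$

Summing gives $R_D\le R_D^\gamma+GD+2V_T$. Use this in place of Lemma 2 in the two preceding proofs. The case $\gamma_*<2$ is unchanged. Otherwise $2V_T\le\gamma_*V_T$, which is at most $Q$ or $S$, respectively. Since $Q,S,L\ge1$, the claims follow from (4) and (5). $\blacksquare$

### Proof of Lemma 1

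Number the rounds of the block $1,\dots,n$ and drop the superscript $\gamma$. Define $F_1(\mathbf x)=\frac{a_1}2\|\mathbf x-\mathbf x_1\|^2$ and

$$F_{t+1}(\mathbf x)=F_t(\mathbf x)+\nabla f_t(\mathbf x_t)^\top(\mathbf x-\mathbf x_t)+\frac\lambda2\|\mathbf x-\mathbf x_t\|^2.\tag{6}$$

These are the surrogates of Algorithm 2 up to a positive factor and an additive constant, neither of which affects CG. Each $F_t$ is a quadratic with Hessian $a_tI$. Let $m_t=\min_{\mathcal K}F_t$, so $m_1=0$.

*Accuracy of CG.* We first show that

$$F_t(\mathbf x_t)\le m_t+\frac{2a_tD^2}{K_\gamma}.\tag{7}$$

This is clear for $t=1$. For $t\ge2$, let $h_k=F_t(\mathbf z_k)-m_t$ along the run of CG that outputs $\mathbf x_t$. Convexity and the choice of $\mathbf v_k$ give $\nabla F_t(\mathbf z_k)^\top(\mathbf v_k-\mathbf z_k)\le-h_k$. The line search therefore ensures

$$h_{k+1}\le(1-\sigma)h_k+\tfrac12\sigma^2a_tD^2\qquad\text{for all }\sigma\in[0,1].$$

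Taking $\sigma=2/(k+2)$ yields $(k+1)(k+2)h_{k+1}\le k(k+1)h_k+2a_tD^2$. Summing over $0\le k<K_\gamma$ proves (7).

*The midpoint step.* Fix $\mathbf x\in\mathcal K$ and let $\rho=\|\mathbf x-\mathbf x_t\|$. The midpoint of $\mathbf x$ and $\mathbf x_t$ lies in $\mathcal K$, so the parallelogram identity gives

$$F_t(\mathbf x)+F_t(\mathbf x_t)=2F_t\Big(\frac{\mathbf x+\mathbf x_t}2\Big)+\frac{a_t}4\rho^2\ge2m_t+\frac{a_t}4\rho^2.\tag{8}$$

By (6) and (2), $F_{t+1}(\mathbf x)\ge F_t(\mathbf x)-G\rho$. Applying (8), then (7) and $\frac{a_t}4\rho^2-G\rho\ge-G^2/a_t$, we obtain

$$F_{t+1}(\mathbf x)\ge2m_t-F_t(\mathbf x_t)+\frac{a_t}4\rho^2-G\rho\ge m_t-\frac{2a_tD^2}{K_\gamma}-\frac{G^2}{a_t}.\tag{9}$$

Minimize over $\mathbf x$ and sum over $t$. For every $\mathbf u\in\mathcal K$, this gives

$$-\sum_{t=1}^n\Big(\frac{G^2}{a_t}+\frac{2a_tD^2}{K_\gamma}\Big)\le m_{n+1}\le F_{n+1}(\mathbf u)\le\frac{a_1D^2}2+\sum_{t=1}^n\big(f_t(\mathbf u)-f_t(\mathbf x_t)\big),\tag{10}$$

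where the last inequality is (1) applied to each increment in (6).

*Drift.* Take $\mathbf u=\mathbf x_1^*$. Throughout the block, $|f_t-f_1|\le V$ on $\mathcal K$, so

$$f_t(\mathbf u)\le f_1(\mathbf u)+V\le f_1(\mathbf x_t^*)+V\le f_t(\mathbf x_t^*)+2V.$$

Substituting this into (10) gives (3). $\blacksquare$

### Proof of Lemma 2

Let $s_t^\gamma=\tau\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^\gamma)\big)$ and $Z_t=\sum_\gamma w_t^\gamma e^{s_t^\gamma}$. The update reads $w_{t+1}^\gamma=w_t^\gamma e^{s_t^\gamma}/Z_t$, and hence

$$\tau(R_D-R_D^\gamma)=\ln\frac{w_{T+1}^\gamma}{w_1^\gamma}+\sum_{t=1}^T\ln Z_t\le2\ln(2N)+\sum_{t=1}^T\ln Z_t.$$

It remains to bound $Z_t$. Both claims use $\cosh z\le e^{z^2/2}$.

For the first claim, let $b=\tau GD$. Then $|s_t^\gamma|\le b$, and $\sum_\gamma w_t^\gamma s_t^\gamma\le0$ by convexity of $f_t$. On $[-b,b]$ the exponential lies below its chord, that is, $e^s\le\cosh b+\frac sb\sinh b$. Averaging gives $Z_t\le\cosh b\le e^{b^2/2}$, as required.

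For the second claim, let $\mathbf x,\mathbf y\in\mathcal K$ have midpoint $\mathbf z$ and distance $\rho$. Applying (1) twice at $\mathbf z$ gives $f_t(\mathbf x)+f_t(\mathbf y)\ge2f_t(\mathbf z)+\lambda\rho^2/4$. Therefore

$$\begin{aligned}\frac{e^{-\tau f_t(\mathbf x)}+e^{-\tau f_t(\mathbf y)}}2&=e^{-\tau(f_t(\mathbf x)+f_t(\mathbf y))/2}\cosh\frac{\tau(f_t(\mathbf x)-f_t(\mathbf y))}2\\&\le e^{-\tau f_t(\mathbf z)}\,e^{(\tau^2G^2-\tau\lambda)\rho^2/8}=e^{-\tau f_t(\mathbf z)}.\end{aligned}$$

So $e^{-\tau f_t}$ is midpoint concave. It is continuous, hence concave, and Jensen's inequality gives $Z_t\le1$. $\blacksquare$

## Conclusion

We have reproved the dynamic regret bounds of Multi-OCG+ for the original algorithm and parameters, with no loss in the constants. One midpoint inequality replaces the comparison with exact leaders for both convex and strongly convex losses. If the learner replays the best point of the previous round instead of averaging, Lemma 1 is the only lemma needed, and the convex rate holds without a doubly logarithmic term.
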